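# Circumscription Beyond Unary Predicates: Three Frontiers of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circumscription is known to preserve the decidability of the two-variable fragment FO², its counting extension C², and the guarded fragment GF, provided that all minimized and fixed predicates are unary. We drop this proviso and determine how complex the minimized and fixed relations may become. Given a minor-closed graph class, we consider consequence over those countable minimal models in which the Gaifman graph of these relations, with the constants removed, belongs to the class. Varying predicates are unrestricted. The problem is decidable for FO² iff the class has bounded tree-width, for GF iff it has bounded tree-depth, and for C² iff it has bounded vertex integrity. For GF we also determine the complexity. At tree-depth $d\ge2$ the problem is complete for the fast-growing class $\mathbf F_{\Omega_{d-1}}$, where $\Omega_k$ is a tower of $k$ omegas. In particular, it is Ackermann-complete for $d=2$. It is $\mathbf F_{\varepsilon_0}$-complete when $d$ is part of the input.

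## 1 Introduction

Circumscription models defaults by minimizing exceptions. Many defaults concern relationships. To say that the members of an organizational unit typically have access to it, one writes
$$\mathsf{member}(x,y)\wedge\neg\mathsf{ab}(x,y)\to\mathsf{access}(x,y),$$
minimizes $\mathsf{ab}$, and fixes $\mathsf{member}$. However, minimized or fixed binary predicates cause undecidability already in the description logic $\mathcal{ALC}$ (Bonatti, Lutz, and Wolter 2009). Work on expressive logics has therefore concentrated on unary ones. Under that restriction, Lutz and Manière (2024) proved that circumscribed consequence is $\mathrm{coNExp}^{\mathrm{NP}}$-complete in FO², Tower-complete in GF, and decidable in C².

Positive results for binary predicates have been obtained by weakening the logic to DL-Lite (Bonatti et al. 2015), by requiring acyclic ontologies (Di Stefano et al. 2025), or by minimizing pointwise (Di Stefano, Ortiz, and Šimkus 2023). We keep the full logics and the usual notion of minimality, and ask: *which shapes can the minimized and fixed relations take before reasoning becomes undecidable?*

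A shape is specified by a graph class $\mathcal G$. We consider only the countable minimal models whose minimized and fixed relations form a graph in $\mathcal G$. Unary predicates contribute no edges, so the setting of Lutz and Manière is a special case. We answer the question for every minor-closed $\mathcal G$.

| Logic | Decidable iff $\mathcal G$ has bounded | Equivalently, $\mathcal G$ omits |
|---|---|---|
| FO² | tree-width | a planar graph |
| GF | tree-depth | a path |
| C² | vertex integrity | a path and a star forest |

For GF and C², closure under subgraphs suffices.

For FO², we eliminate the varying predicates in favor of second-order quantification over vertices and edges. The idea of bounding the tree-width of only part of a signature appears in the work of Kotek, Veith, and Zuleger (2016) on finite satisfiability. Their result covers C², whereas circumscription in C² turns out to be undecidable even on star forests.

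Most of our work concerns GF. Lutz and Manière shrink a model without increasing the number of instances of any 1-type, and then transfer minimality by cloning elements. At tree-depth $d$, whole subtrees must be cloned, and these come in infinitely many types. We show that the smallest countermodels are essentially as large as the longest controlled bad sequences of trees with $d$ levels. The complexity therefore rises from Tower for unary predicates to $\mathbf F_\omega$ at tree-depth two, $\mathbf F_{\omega^\omega}$ at tree-depth three, and so on. The upper bounds also cover guarded negation, and thus unions of conjunctive queries (UCQs). The lower bounds need only one non-unary minimized predicate, which is binary, and neither fixed predicates nor preferences.

For C², the positive result extends the arithmetical approach of Bonatti et al. (2015) and Lutz and Manière (2024). The negative result is by reduction from Hilbert's tenth problem.

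## 2 Preliminaries

First-order logic includes equality and constants, but no function symbols. Signatures are finite, structures are finite or countably infinite, and reducts retain all constants. FO² uses two variables and predicates of arity one or two, and C² adds counting quantifiers. In GF, arities are unrestricted, and each quantifier is relativized to an atom containing all free variables of its scope.

The guarded negation fragment GNFO is generated from atoms by $\wedge$, $\vee$, $\exists$, and $\alpha\wedge\neg\chi$, where the atom $\alpha$ contains all free variables of $\chi$. Its sentences include UCQs and are closed under negation. Every GF sentence translates in polynomial time into GNFO, and every satisfiable constant-free GNFO sentence $\chi$ has a model of size $2^{2^{|\chi|^{O(1)}}}$ (Bárány, ten Cate, and Segoufin 2015).

**Circumscription.** A pattern $\mathsf{CP}=(\prec,\mathsf M,\mathsf F,\mathsf V)$ partitions the predicates, of whatever arity, into minimized, fixed, and varying ones. The relation $\prec$ strictly partially orders $\mathsf M$. Throughout, $\Sigma=\mathsf M\cup\mathsf F$. We have $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ if

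1. the two structures agree on the universe, the constants, and $\mathsf F$;
2. for each $P\in\mathsf M$ with $P^{\mathfrak B}\not\subseteq P^{\mathfrak A}$, some $Q\prec P$ has $Q^{\mathfrak B}\subsetneq Q^{\mathfrak A}$;
3. some $P\in\mathsf M$ has $P^{\mathfrak B}\subsetneq P^{\mathfrak A}$ and $Q^{\mathfrak B}=Q^{\mathfrak A}$ for all $Q\prec P$.

A *countermodel* for $(\phi,\psi,\mathsf{CP})$ is a $<_{\mathsf{CP}}$-minimal model of $\phi$ that falsifies $\psi$.

For a nonempty antichain $X\subseteq\mathsf M$, let $\Sigma_X$ consist of the predicates in $\Sigma$ that are not strictly above a member of $X$. An *$X$-reduction* of $\mathfrak A$ is obtained from its $\Sigma_X$-reduct by deleting at least one tuple from each $P\in X$.

**Lemma 1.** *A model of $\phi$ is minimal iff none of its $X$-reductions, for any $X$, expands to a model of $\phi$.*

*Proof.* An expansion of an $X$-reduction satisfies Conditions 1–3, with any $P\in X$ in Condition 3. Conversely, let $\mathfrak B<_{\mathsf{CP}}\mathfrak A$, and let $X$ contain the $\prec$-minimal predicates among those on which the structures differ. This set is nonempty by Condition 3, and its members shrink by Condition 2. The rest of $\Sigma_X$ is unchanged. ∎

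**Graph classes.** An element is *named* if it interprets a constant. The vertices of $G(\mathfrak A)$ are the unnamed elements. Two of them are adjacent if they occur together in a tuple of a predicate from $\Sigma$.

Let $\mathcal G$ be a subgraph-closed class of finite graphs. An infinite graph counts as a member if all its finite subgraphs are members. We write $\phi\models^{\mathcal G}_{\mathsf{CP}}\psi$ if no countermodel $\mathfrak A$ has $G(\mathfrak A)\in\mathcal G$. Deciding this, given $\phi$, $\psi$, and $\mathsf{CP}$, is *circumscribed consequence over $\mathcal G$*. Minimality still refers to all models of $\phi$.

A graph has *tree-depth* at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that each edge joins a vertex to one of its ancestors. We write $\mathcal T_d$ for the class of finite graphs of this kind. By compactness, its infinite members have such forests too. A class has bounded *vertex integrity* if deleting boundedly many vertices from any member leaves components of bounded size.

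If $\mathcal G$ omits the path on $n$ vertices, depth-first search shows that $\mathcal G\subseteq\mathcal T_n$. Moreover, $\mathcal G$ is then defined by finitely many forbidden subgraphs (Ding 1992). Paths have unbounded tree-depth.

**Example 1.** Take any theory in which $\mathsf{ab}$ occurs only in the default from the introduction, and let $\Sigma=\{\mathsf{ab},\mathsf{member}\}$ as there. Minimal models satisfy $\mathsf{ab}\subseteq\mathsf{member}$. If membership follows a tree-shaped hierarchy of people, teams, departments, and companies, then $G(\mathfrak A)\in\mathcal T_4$. There may be any number of units, of any size, and the varying predicates may connect them arbitrarily.

If $\prec$ is empty, then $\mathfrak B<_{\mathsf{CP}}\mathfrak A$ implies $G(\mathfrak B)\subseteq G(\mathfrak A)$. Consequence over $\mathcal G$ is then ordinary circumscribed consequence from $\phi$ together with the constraint that the graph lies in $\mathcal G$.

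**Flags.** Our lower bounds use a familiar device, found for instance in Bonatti, Lutz, and Wolter (2009). Let $\prec$ be empty, let $\mathsf{Flag}$ be fresh and minimized, and put
$$\phi=\theta\wedge(\mathsf{Flag}(c)\vee\eta),\qquad\psi=\neg\mathsf{Flag}(c).\tag{†}$$
The predicates of $\eta$ that do not occur in $\theta$ are *private*, and they vary. A model of $\theta$ *refutes* $\eta$ if $\eta$ is false under every interpretation of the private predicates.

Every countermodel refutes $\eta$, since otherwise $\mathsf{Flag}$ could be emptied. Conversely, suppose that only $\mathsf{Flag}$ is minimized and that the non-private predicates of $\eta$ are fixed. Then every model of $\theta$ that refutes $\eta$ becomes a countermodel on setting $\mathsf{Flag}=\{c\}$.

## 3 The Two-Variable Fragment FO²

Guarded second-order logic (GSO) quantifies over sets of elements and over sets of pairs that are adjacent in the Gaifman graph. Given $r$ and a GSO sentence, it is decidable whether the sentence has a countable model of tree-width at most $r$ (Courcelle 1989; Seese 1991). Varying binary predicates are not confined to adjacent pairs. We eliminate them by adapting the circular choice of witnesses of Grädel, Kolaitis, and Vardi (1997).

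**Lemma 2.** *Given an FO² sentence $\phi$, a signature $\sigma$ containing its constants, and $r\ge1$, one can compute a GSO sentence that holds in a $\sigma$-structure of tree-width at most $r$ iff that structure expands to a model of $\phi$.*

*Proof.* We may assume Scott normal form, $\phi=\forall x\forall y\,\alpha\wedge\bigwedge_{i=1}^n\forall x\exists y\,\beta_i$. Let $k$ be the number of 1-types, where types include the atoms that involve constants. Take a model whose $\sigma$-reduct has tree-width at most $r$. Adjacency refers to this reduct, so every finite set $Y$ spans at most $r|Y|$ edges. Fix a $\beta_i$-witness for each element and each $i$.

Put $z=2(24rk+n)$. A 1-type is *rare* if it has fewer than $3z$ instances. For every other 1-type $\pi$, choose disjoint sets $Z_{\pi,0},Z_{\pi,1},Z_{\pi,2}$ of $z$ instances each. An element is *special* if its type is rare or if it is adjacent to at least half of one of these sets. Named elements are special.

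Fewer than $8r$ elements are adjacent to at least half of a given set $Z$. Indeed, $8r$ such elements together with $Z$ would span at least $2rz>r(8r+z)$ edges. Hence every non-special element $a$ has at least $n$ non-special non-neighbors in each chosen set that does not contain $a$.

Let $j(a)=j+1\bmod3$ if $a$ lies in some $Z_{\pi,j}$, and $j(a)=0$ otherwise. Suppose that $a$ and its $\beta_i$-witness $b$ are distinct, non-adjacent, and both non-special. Choose a non-special non-neighbor $b'\in Z_{\mathrm{tp}(b),j(a)}$ of $a$, using different elements for different $i$. Give $(a,b')$ the original 2-type of $(a,b)$.

By the cyclic choice of $j(a)$, no pair is changed twice. The $\sigma$-reduct and the 1-types are unchanged, as are all pairs that are adjacent or contain a special element. No new 2-type appears. The result is thus a model of $\phi$.

Let $W$ consist of the chosen sets, the special elements, and the witnesses of the special elements. Its size has a computable bound. Every element now finds its witnesses among itself, its neighbors, and $W$.

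The GSO sentence guesses such a set $W$, all 1-types, and the 2-types of the pairs that are adjacent or meet $W$. It checks that these are consistent with each other and with the given structure, that they satisfy $\alpha$, and that they supply all witnesses. It also checks that each remaining pair admits a 2-type that extends its 1-types, has no $\sigma$-edge, and satisfies $\alpha$ in both directions. Any successful guess extends to a model. ∎

**Theorem 1.** *Let $\mathcal G$ be minor-closed. Circumscribed consequence in FO² over $\mathcal G$ is decidable iff $\mathcal G$ has bounded tree-width.*

*Proof.* Suppose that the tree-width is bounded. The bound extends to infinite members (Thomassen 1989), and named elements increase it by at most their number. The class has finitely many excluded minors (Robertson and Seymour 1990), so $G(\mathfrak A)\in\mathcal G$ is expressible in GSO.

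GSO can quantify over $X$-reductions, and these do not increase tree-width. By Lemma 2, it can therefore say that a $\Sigma$-structure expands to a model of $\phi\wedge\neg\psi$ and that none of its reductions expands to a model of $\phi$. By Lemma 1, this describes the $\Sigma$-reducts of countermodels. Decidability follows.

Otherwise, $\mathcal G$ contains all planar graphs (Robertson and Seymour 1986). We reduce the tiling problem for $\mathbb N^2$ using (†), with fixed binary predicates $H$ and $V$. The sentence $\theta$ gives each element exactly one tile, an $H$-successor, and a $V$-successor, and requires tiles to match along $H$ and $V$. The sentence $\eta$ says that an $HV$-path and a $VH$-path with a common start have different ends. FO² can express this with five private singleton predicates.

A tiling yields a countermodel on the grid. Conversely, take an infinite $H$-walk in a model of $\theta$ that refutes $\eta$. Any choice of $V$-successors of its elements is again an $H$-walk. Iterating this gives a tiling. ∎

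## 4 Upper Bounds for the Guarded Fragment

We use the conventions of Schmitz (2016). Let $\Omega_0=1$ and $\Omega_{k+1}=\omega^{\Omega_k}$. For ordinals in Cantor normal form and limits $\lambda$, put
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}.$$
The Hardy functions are given by $H^0(x)=x$, $H^{\alpha+1}(x)=H^\alpha(x+1)$, and $H^\lambda(x)=H^{\lambda[x]}(x)$. Further, $F_\alpha=H^{\omega^\alpha}$ and $F_{\varepsilon_0}(x)=F_{\Omega_{x+1}}(x)$.

The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$, where $p$ comes from a level below $\alpha$ of the extended Grzegorczyk hierarchy. Reductions come from the same levels. For $\alpha\ge\omega$, these include all primitive recursive functions.

### 4.1 Folding Trees

Trees are rooted, unordered, countable, of finite height, and labeled from a finite set. We identify isomorphic trees. A single node has height zero, and $|t|$ is the number of nodes of $t$. The *children* of a tree are its immediate subtrees, counted with multiplicity.

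A *morphism* preserves the root, the labels, and the parent relation. We write $s\sqsubseteq t$ if there is an injective morphism from $s$ to $t$. A *folding* is a morphism $f:t\to s$ that maps the children of each node $v$ onto those of $f(v)$. We write $s\preceq t$ if one exists. Both relations are transitive. We have $s\preceq t$ iff the root labels agree and

- **(F1)** some injection sends each child $x$ of $s$ to a child $y$ of $t$ with $x\preceq y$;
- **(F2)** for each child $y$ of $t$, some child $x$ of $s$ has $x\preceq y$.

The analogue of (F1) alone characterizes $\sqsubseteq$.

A *section* of $f$ is a morphism $g:s\to t$ with $f\circ g=\mathrm{id}$. Choosing preimages from the root downwards shows that every node of $t$ is in the image of a section. In particular, $s\preceq t$ implies $s\sqsubseteq t$.

For $m\ge2$, the *rounding* $\lceil t\rceil_m$ is obtained by first rounding all children of $t$ and then replacing each multiplicity of at least $m$ by $\omega$. Trees of this form are *$m$-patterns*. For a given height and label set there are finitely many, with a primitive recursive bound on their number.

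**Lemma 3.** *Let $2\le m\le m'$.*

1. *$t\preceq\lceil t\rceil_m$.*
2. *$\lceil t\rceil_{m'}\preceq\lceil t\rceil_m$.*
3. *If $|s|\le m$ and $s\preceq\lceil t\rceil_m$, then $s\preceq t$. The same holds for $\sqsubseteq$.*

A *schema* is a finite tree in which some non-root nodes are starred. A tree $t$ *matches* a schema $p$ if there is a morphism $\kappa:t\to p$, ignoring stars, such that for each node $v$, every unstarred child of $\kappa(v)$ is the image of exactly one child of $v$.

The schema $\mathrm{sch}_m(u)$ of an $m$-pattern $u$ is defined recursively. Children of finite multiplicity are replaced by their schemas. A child of multiplicity $\omega$ is replaced by $m$ unstarred copies and one starred copy of its schema. By induction, $t$ matches $\mathrm{sch}_m(u)$ iff $\lceil t\rceil_m=u$.

A sequence $x_0,x_1,\dots$ of trees is *bad* if $x_i\not\sqsubseteq x_j$ whenever $i<j$. The next two lemmas, like Lemma 3, are proved in the appendix.

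**Lemma 4.** *For each $h$ and label set $L$, there is a map $e$ from patterns of height at most $h$ over $L$ to finite trees of height at most $h$ over a set $L_h$ such that $e(u)\sqsubseteq e(u')$ implies $u\preceq u'$. The size of $L_h$ is bounded primitive recursively in $h$ and $|L|$. For an $m$-pattern $u$, the size of $e(u)$ is bounded primitive recursively in $h$, $|L|$, and $m$.*

**Lemma 5.** *For each primitive recursive $g$, there is a primitive recursive $p$ with the following property. If $1\le h\le n$ and $x_0,\dots,x_{\ell-1}$ is a bad sequence of trees of height at most $h$ over $n$ labels with $|x_i|\le g^i(n)$, then $g^\ell(n)\le F_{\Omega_h}(p(n))$.*

Lemma 5 is a length function theorem of the kind developed for trees of bounded height by Balasubramanian and Schmidt (2026). We include a proof to obtain the uniformity in $h$ that we need.

The central step is to find two far-apart thresholds at which a tree has equivalent roundings. Applying Lemma 5 to the roundings themselves would lose one level of the hierarchy. We apply it to their children.

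**Proposition 1.** *For each primitive recursive $g$, there is a primitive recursive $p$ with the following property. Let $2\le d\le n$, and let $t$ have height at most $d$ and at most $n$ labels. Then there are $m\ge n$ and $m'\ge g(m)$ such that*
$$\lceil t\rceil_m\preceq\lceil t\rceil_{m'}\qquad\text{and}\qquad m'\le F_{\Omega_{d-1}}(p(n)).$$

*Proof.* We may assume that $g$ is increasing and $g(x)>x$. Put $m_i=g^i(n)$ and $U_i=\lceil t\rceil_{m_i}$. List the children of $t$ as $(t_\nu)_\nu$ and put $u_{\nu,i}=\lceil t_\nu\rceil_{m_i}$. By Lemma 3, $U_{i+1}\preceq U_i$ and $u_{\nu,i+1}\preceq u_{\nu,i}$.

Let $\#_i(x)\in\mathbb N\cup\{\omega\}$ count the children $y$ of $U_i$ with $x\preceq y$. By (F1), this number does not increase with $i$. We claim that $U_i\not\preceq U_{i+1}$ implies one of the following:

- **(A)** there is a child $x_i$ of $U_{i+1}$ such that no child $y$ of $U_i$ has $y\preceq x_i$;
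- **(B)** there is a child $x_i$ of $U_i$ with $k_i:=\#_{i+1}(x_i)<\#_i(x_i)$.

Suppose that both fail. The failure of (A) is (F2) for $U_i\preceq U_{i+1}$. For (F1), consider a child $x$ of $U_i$, so that $\#_i(x)=\#_{i+1}(x)$.

If this number is finite, it is the size of both $\{\nu\mid x\preceq u_{\nu,i}\}$ and its subset $\{\nu\mid x\preceq u_{\nu,i+1}\}$. These sets are thus equal. Each copy of $x$ is $u_{\nu,i}$ for its own index $\nu$, and we send it to $u_{\nu,i+1}$, which has finite multiplicity.

If the number is infinite, then $x$ lies below a child of $U_{i+1}$ of multiplicity $\omega$. Such children have enough copies for all $x$ of this second kind. This proves (F1) and the claim.

Now assume that $U_i\not\preceq U_{i+1}$ for all $i<\ell$, and choose a case for each $i$. Let $i<j$.

- If both have case (A), then $x_i\not\preceq x_j$. Indeed, (F2) for $U_j\preceq U_{i+1}$ gives a child $y\preceq x_i$ of $U_j$, and $y\not\preceq x_j$.
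- If both have case (B) and $x_i\preceq x_j$, then $k_j<\#_j(x_j)\le\#_j(x_i)\le\#_{i+1}(x_i)=k_i$.

Take $e(x_i)$ from Lemma 4, with $h=d-1$. Record the case in its root label, and in case (B) attach to the root $k_i$ leaves with a fresh label. The resulting trees form a bad sequence. They have height at most $d-1$ because $d\ge2$.

The number $k_i$ is at most $m_{i+1}$ times the number of $m_{i+1}$-patterns of height at most $d-1$. So for some increasing primitive recursive $g'\ge g$, depending only on $g$, there are at most $g'(n)$ labels and the $i$-th tree has size at most $(g')^{i+1}(n)$. Lemma 5, applied to $g'$ and $g'(n)$, yields $m_{\ell+1}\le F_{\Omega_{d-1}}(p(n))$ for a suitable $p$.

Hence there is a least $\ell$ with $U_\ell\preceq U_{\ell+1}$, and we take $m=m_\ell$ and $m'=m_{\ell+1}$. ∎

### 4.2 Circumscribed Consequence

Let $G(\mathfrak A)\in\mathcal T_d$. A *tree of $\mathfrak A$* is obtained from a witnessing forest by adding the named elements as isolated nodes and placing a new root above everything. Its height is at most $d$. A node with non-root ancestors $a_1,\dots,a_j$, itself included, is labeled by the set of atoms true of this tuple. These atoms use $\Sigma$, equality, the constants, and $x_1,\dots,x_j$. The root has the empty label.

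Conversely, let $t$ have such labels, and suppose that for each constant $c$, exactly one node's label contains $x_1=c$. Define a $\Sigma$-structure $\mathrm{str}(t)$ on the non-root nodes as follows. That unique node interprets $c$. Every node contributes the facts in its label, with $x_i$ denoting its ancestor at depth $i$. If $t$ is a tree of $\mathfrak A$, then $\mathrm{str}(t)$ is the $\Sigma$-reduct of $\mathfrak A$.

Let $f$ fold such a tree $t$ onto $s$. Let $\mathfrak B$ be any structure with the universe and constants of $\mathrm{str}(s)$. We define $f^*\mathfrak B$, with the universe and constants of $\mathrm{str}(t)$, by
$$R^{f^*\mathfrak B}=\{g(\bar b)\mid\bar b\in R^{\mathfrak B},\ g\text{ a section of }f\}.$$
This extends the cloning of Lutz and Manière from elements to subtrees.

**Lemma 6.** *The structures $\mathfrak B$ and $f^*\mathfrak B$ satisfy the same GNFO sentences. Moreover, $f^*\mathrm{str}(s)=\mathrm{str}(t)$, and $\mathfrak B'<_{\mathsf{CP}}\mathfrak B$ implies $f^*\mathfrak B'<_{\mathsf{CP}}f^*\mathfrak B$.*

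*Proof.* We show by simultaneous induction that $f$ and all its sections preserve every GNFO formula. They are homomorphisms, so only $\alpha\wedge\neg\chi$ needs attention.

If $\chi(\bar b)$ fails in $\mathfrak B$, then $\chi(g\bar b)$ fails in $f^*\mathfrak B$, since $f$ preserves $\chi$. Conversely, let $\bar a$ satisfy $\alpha\wedge\neg\chi$ in $f^*\mathfrak B$. Because of the guard, $\bar a=gf\bar a$ for some section $g$. As $g$ preserves $\chi$, the formula $\chi(f\bar a)$ fails in $\mathfrak B$.

A section sends the facts contributed by a node to those contributed by its image. Every node of $t$ is such an image, so $f^*\mathrm{str}(s)=\mathrm{str}(t)$.

Finally, $f^*$ acts monotonically on each relation, and $f(R^{f^*\mathfrak B})=R^{\mathfrak B}$. It therefore preserves and reflects inclusions, which gives the last claim. ∎

We next construct small models with a prescribed rounding. GNFO cannot say that a node has only one parent, so we represent nodes by tuples from which their parents can be read off.

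**Lemma 7.** *There is a primitive recursive $g$ with the following property. Let $t$ be a tree, of height at most $d$, of a model $\mathfrak A$ of a GNFO sentence $\chi$. Let $m\ge2$ bound $d$, $|\chi|$, and the size of the signature. Then $\chi$ has a model with $\Sigma$-reduct $\mathrm{str}(s)$, where $\lceil s\rceil_m=\lceil t\rceil_m$ and $|s|\le g(m)$.*

*Proof.* Let $\kappa$ match $t$ to $p=\mathrm{sch}_m(\lceil t\rceil_m)$. The *address* of a node $v$ consists of $\kappa(v)$ and the list of those ancestors of $v$, itself included, whose images are starred. It determines $v$, because each step to an unstarred child is unique. A named element has a unique label, so its list is empty.

For each node $q$ of $p$, introduce a predicate $U_q$ whose arity is the number of starred ancestors of $q$. For each $k$-ary predicate $R$, equality included, and all non-root nodes $\bar q=q_1,\dots,q_k$, introduce a predicate $R_{\bar q}$ on concatenations of the corresponding lists. Let $\chi'$ be the conjunction of the following, with free variables universally quantified.

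1. $U_q$ for the root $q$. For a child $q$ of $q'$, we take $U_q(\bar x)\leftrightarrow U_{q'}(\bar x)$ if $q$ is unstarred, and $U_q(\bar x,y)\to U_{q'}(\bar x)$ if it is starred.
2. $R_{\bar q}(\bar x_1,\dots,\bar x_k)\to\bigwedge_iU_{q_i}(\bar x_i)$.
3. For each atom $R(z_1,\dots,z_k)$ in the label of $q$, the rule $U_q(\bar y)\to R_{\bar q}(\bar y_1,\dots,\bar y_k)$. Here $(q_i,\bar y_i)$ is the address denoted by $z_i$: that of a constant, or an ancestor of $q$ with the corresponding prefix of $\bar y$. For $R\in\Sigma\cup\{=\}$, we also require every tuple of $R_{\bar q}$ to be produced by one of these rules.
4. The translation of $\chi$ that replaces each $\exists x$ by $\bigvee_q\exists\bar x\,(U_q(\bar x)\wedge\cdots)$, with $q$ ranging over non-root nodes, and each atom by the appropriate $R_{\bar q}$-atom.

The implications in Items 1–3 have atomic premises and existential positive conclusions. In Item 4, guards remain guards. So $\chi'$ is a constant-free GNFO sentence, of size primitive recursive in $m$.

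The addresses in $\mathfrak A$ give a model of $\chi'$. We replace nullary predicates by their truth values in that model. The finite model theorem for GNFO then gives a model $\mathfrak C$ of primitive recursive size.

By Item 1, the pairs $(q,\bar c)$ with $\bar c\in U_q^{\mathfrak C}$ form a tree $s$ that matches $p$. Thus $\lceil s\rceil_m=\lceil t\rceil_m$. The predicates $R_{\bar q}$ define a structure on its non-root nodes. By Item 3, equality is interpreted as identity and the $\Sigma$-reduct is $\mathrm{str}(s)$. By Item 4, the structure satisfies $\chi$. ∎

**Theorem 2.** *There is a primitive recursive $p$ with the following property. Let $(\phi,\psi,\mathsf{CP})$ be a GNFO instance of size $n$, and let $\mathfrak A$ be a countermodel with $G(\mathfrak A)\in\mathcal T_d$, where $d\ge2$. Then there is a countermodel $\mathfrak B$ of size at most $F_{\Omega_{d-1}}(p(n+d))$ such that $G(\mathfrak B)$ is isomorphic to a subgraph of $G(\mathfrak A)$.*

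*Proof.* Let $t$ be a tree of $\mathfrak A$. Its number of labels is elementary in $n+d$. Apply Proposition 1 with the function $g$ of Lemma 7, starting from a value that bounds the number of labels and the parameters of that lemma. This gives $m$ and $m'$.

Lemma 7 yields a model $\mathfrak B$ of $\phi\wedge\neg\psi$ with $\Sigma$-reduct $\mathrm{str}(s)$ and $|s|\le m'$, where
$$s\preceq\lceil s\rceil_m=\lceil t\rceil_m\preceq\lceil t\rceil_{m'}.$$
By Lemma 3(3), there is a folding $f:t\to s$. Any section embeds $G(\mathfrak B)$ into $G(\mathfrak A)$.

Suppose that $\mathfrak B'<_{\mathsf{CP}}\mathfrak B$ is a model of $\phi$. By Lemma 6, $f^*\mathfrak B'$ is a model of $\phi$ and $f^*\mathfrak B'<_{\mathsf{CP}}f^*\mathfrak B$. But $f^*\mathfrak B$ has the same $\Sigma$-reduct as $\mathfrak A$, which contradicts the minimality of $\mathfrak A$. ∎

**Theorem 3.** *In GNFO, and hence in GF, circumscribed consequence is decidable over every subgraph-closed class of bounded tree-depth. Over $\mathcal T_d$ it is in $\mathbf F_{\Omega_{d-1}}$ for each $d\ge2$, and in $\mathbf F_{\varepsilon_0}$ if $d$ is part of the input.*

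*Proof.* Search all structures up to the bound of Theorem 2, checking minimality by brute force. Membership in a fixed class is tested through its finitely many forbidden subgraphs, and membership in $\mathcal T_d$ by trying all forests.

The running time is elementary in the bound, and the classes $\mathbf F_\alpha$ absorb such overhead (Schmitz 2016, Sections 4 and 5). For variable $d$, use that $F_{\Omega_{d-1}}(x)\le F_{\varepsilon_0}(x)$ for $x>d$. ∎

## 5 Lower Bounds for the Guarded Fragment

Both reductions use (†) with
$$\eta=\exists xyz\,(\mathsf{Br}(x,y,z)\wedge S(x,y)\wedge S(x,z)\wedge y\ne z),$$
where $\mathsf{Br}$ is private. Thus $S$ is functional in every countermodel.

**Theorem 4.** *If a subgraph-closed class $\mathcal G$ contains all paths, then circumscribed consequence in GF over $\mathcal G$ is undecidable.*

*Proof.* Represent tiles by binary predicates. Let $\theta$ say that $\mathsf{Cell}(c,c)$ holds, and that each pair $(x,y)$ in $\mathsf{Cell}$ has exactly one tile and satisfies
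$$\exists x'y'\,\big(\mathsf{Sq}(x,y,x',y')\wedge S(x,x')\wedge S(y,y')\wedge\mathsf{Cell}(x',y)\wedge\mathsf{Cell}(x,y')\wedge\mu\big).$$
Here $\mu$ says that the tile at $(x,y)$ matches those at $(x',y)$ and $(x,y')$. Minimize $S$ and $\mathsf{Flag}$, and let all other predicates vary.

If $S$ is functional, induction shows that all pairs $(S^i(c),S^j(c))$ exist and are cells. They then describe a tiling of $\mathbb N^2$.

Conversely, a tiling gives a model on $\mathbb N$ with $c=0$, $S$ the successor, and $\mathsf{Flag}=\{0\}$. In any smaller model, $S$ would still be functional. That model would have to retain the flag and, by the same induction, all of $S$. So we have a countermodel, and its graph is a path. ∎

**Theorem 5.** *Circumscribed consequence in GF over $\mathcal T_d$ is $\mathbf F_{\Omega_{d-1}}$-hard for each $d\ge2$, and $\mathbf F_{\varepsilon_0}$-hard if $d$ is part of the input. This holds without fixed predicates or preferences, and when all minimized predicates are unary except for one binary predicate.*

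Bounded tree-depth prevents us from minimizing a long successor relation. We let $S$ vary and minimize a forest whose components form a bad sequence. Badness will leave no room for $S$ to branch.

By padding, every problem in $\mathbf F_\alpha$ reduces to the language of a deterministic machine that runs in time $F_\alpha(|w|)$ on input $w$ (Schmitz 2016, Section 2.3.2). Fix such a machine $M$, and let $b=|w|$. For $\alpha=\varepsilon_0$, put $d=b+2$. In either case, $M$ halts within $F_{\Omega_{d-1}}(b)$ steps. We construct in polynomial time an instance that has a countermodel over $\mathcal T_d$ iff $M$ rejects $w$.

**The forest.** As is customary for fast-growing lower bounds (see Haase, Schmitz, and Schnoebelen 2014), we follow a Hardy computation. Start with $(\alpha_0,z_0)=(\Omega_d[b],b)$, and apply
$$(\beta+1,z)\mapsto(\beta,z+1),\qquad(\lambda,z)\mapsto(\lambda[z],z)$$
until $\alpha_\ell=0$. The ordinals strictly decrease, $z_i\le b+i$, and $z_\ell=F_{\Omega_{d-1}}(b)$.

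For $a\le b+1$, let $T_0(a)$ be a single node labeled $a$. For $h\ge1$ and $\beta_1\ge\dots\ge\beta_r$ in the domain of $T_{h-1}$, let $T_h(\omega^{\beta_1}+\dots+\omega^{\beta_r})$ have root label $b+1+h$ and children $T_{h-1}(\beta_1),\dots,T_{h-1}(\beta_r)$. By induction, $T_h(\alpha)\sqsubseteq T_h(\beta)$ implies $\alpha\le\beta$.

Hence the trees $X_i=T_{d-1}(\alpha_i)$ form a bad sequence. Each step deletes a subtree or replaces one by $z_i+1$ trees that are no larger. So $|X_{i+1}|\le(z_i+1)|X_i|$, and $|X_0|=d$.

Encode $(w,d)$ as a self-delimiting bit string, with $d$ in unary. Let $n_0$ be its length plus $b+d+2$. Put $n_{i+1}=n_i+|X_i|$ and $N=n_{\ell+1}$, so that $N\ge F_{\Omega_{d-1}}(b)$. Write $[n]=\{0,\dots,n-1\}$.

Let $D$ be the undirected labeled forest on $[N]$ in which $X_i$ occupies $[n_{i+1}]\setminus[n_i]$ in a canonical order. The elements of $[n_0]$ are isolated and unlabeled. Since $(z_i+1)+|X_i|\le n_{i+1}$, we have $|X_{i+1}|\le n_{i+1}^2/4$. Together with $|X_0|=d$, this gives
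$$n_{i+1}\le n_i(n_i+1)/2\qquad(0\le i\le\ell).\tag{1}$$

We name positions by Cantor's pairing function $\langle p,q\rangle=(p+q)(p+q+1)/2+q$. By (1), the positions of $X_i$ are named by pairs from $[n_i]$.

**Describing the forest.** Consider the following property of a successor structure on $[n]$ with predicates $I$, $\mathsf{Edge}$, $\mathsf{Lab}$, and $\mathsf{End}$.

- $I$ spells the code of some pair $(w,d)$, followed by zeros. This pair determines $n_0$ and $D$, and $n\ge n_0$.
- $\mathsf{Edge}(p,q,p',q')$ holds iff $\langle p,q\rangle$ and $\langle p',q'\rangle$ are adjacent in $D$.
- $\mathsf{Lab}(p,q,l)$ holds iff $\langle p,q\rangle$ has label $l$.
- $\mathsf{End}(p,q)$ holds iff $\langle p,q\rangle=N-1$.
- $M$ does not accept $w$ within $n$ steps.

The property is decidable in polynomial time. Only the first $2n^2$ positions of $D$ matter, and by (1) the trees that contain them have polynomial size.

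Over successor structures with endpoints, every polynomial-time property is definable by an existential second-order sentence with a universal first-order part (Grädel 1992). Let $\pi$ be that part for our property. It depends only on $M$.

We use constants $c_0,\dots,c_{n_0-1}$, with $c=c_0$, and a unary predicate $P_l$ for each label $l$. Let $\forall\bar z\,\chi(\bar z)$, with $\chi$ quantifier-free, be the conjunction of the following universal statements.

**(a)** The relation $<$ is a strict linear order that contains $S$. The predicate $I$ holds exactly at those $c_j$ for which bit $j$ of the input code is one.

**(b)** For each $u\ge c_{n_0-1}$, the sentence $\pi$ holds on $\{x\mid x\le u\}$, with successor $S$ and endpoints $c_0$ and $u$. Here $\mathsf{Edge}$, $\mathsf{Lab}$, $\mathsf{End}$, and the auxiliary predicates of $\pi$ take $u$ as an extra argument.

**(c)** Names follow the pairing function and are unique:
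$$\begin{gathered}
\mathsf{Name}(c_0,c_0,c_0),\\
S(x,x')\wedge\mathsf{Name}(x,y,z)\wedge S(y',y)\wedge S(z,z')\to\mathsf{Name}(x',y',z'),\\
S(x,x')\wedge\mathsf{Name}(x,c_0,z)\wedge S(z,z')\to\mathsf{Name}(x',z',c_0),\\
\mathsf{Name}(x,y,z)\wedge\mathsf{Name}(x',y',z')\to\big(x=x'\leftrightarrow(y=y'\wedge z=z')\big).
\end{gathered}$$

**(d)** If $u\ge c_{n_0-1}$, $y,z,y',z'\le u$, and $\mathsf{Name}(x,y,z)$, then
$$\begin{gathered}
\mathsf{Last}(x)\leftrightarrow\mathsf{End}(u,y,z),\qquad\mathsf{Lab}(u,y,z,c_l)\to P_l(x),\\
\mathsf{Edge}(u,y,z,y',z')\to\mathsf{Need}(x,y',z').
\end{gathered}$$

The number $k$ of variables in $\bar z$ depends only on $M$.

**The guarded sentence.** We impose $\chi$ only on the tuples of a predicate $\mathsf{Tup}$. These are generated by moving one coordinate at a time along $S$, a propagation technique used by Lutz and Manière (2024). The sentence $\theta$ is the conjunction of the universal closures of
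$$\begin{gathered}
S(c_j,y)\leftrightarrow y=c_{j+1}\quad(j<n_0-1),\qquad S(x,y)\to\neg\mathsf{Last}(x),\\
\mathsf{Tup}(x,\dots,x),\qquad S(x,x')\to\mathsf{Tup}(\bar v)\quad(\bar v\in\{x,x'\}^k),\\
\mathsf{Tup}(\bar z)\to\chi(\bar z)\wedge\mathsf{Tup}(\bar z[i:=c_0]),\\
\mathsf{Tup}(\bar z)\wedge\neg\mathsf{Last}(z_i)\to\exists y\,\big(\mathsf{Step}_i(\bar z,y)\wedge S(z_i,y)\wedge\mathsf{Tup}(\bar z[i:=y])\big),\\
\mathsf{Need}(x,y,z)\to\exists x'\,\big(\mathsf{Got}(x,y,z,x')\wedge E(x,x')\wedge\mathsf{Name}(x',y,z)\big),
\end{gathered}$$
for $1\le i\le k$. All conjuncts are guarded. We minimize $E$, the $P_l$, and $\mathsf{Flag}$, and let everything else vary. In a model of $\theta$, an element has an $S$-successor iff it is not in $\mathsf{Last}$.

A *spine* is a sequence $v_0,\dots,v_{n-1}$, with $n_0\le n\le N$ and $v_0=c_0$, in which each $v_{j+1}$ is the only $S$-successor of $v_j$. The constants form a spine, and every spine begins with them. Given a spine, put $n^+=\min(N,n(n+1)/2)$. For $j=\langle p,q\rangle<n^+$, let
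$$K_j=\{a\mid\mathsf{Name}(a,v_p,v_q)\}.$$

**Lemma 8.** *If a model of $\theta$ has a spine of length $n$, then $M$ does not accept $w$ within $n$ steps. Moreover, for indices below $n^+$:*

1. *The sets $K_j$ are nonempty and pairwise disjoint, and $K_j=\{v_j\}$ for $j<n$.*
2. *An element of $K_j$ has an $S$-successor iff $j<N-1$. If $j+1<n^+$, all its successors lie in $K_{j+1}$.*
3. *Each element of $K_j$ satisfies $P_l$ if $j$ has label $l$, and has an $E$-successor in $K_{j'}$ for each neighbor $j'$ of $j$.*

*Proof.* Let $V=\{v_0,\dots,v_{n-1}\}$, and suppose that $a=a'$ or $S(a,a')$. Every tuple over $V\cup\{a,a'\}$ is in $\mathsf{Tup}$: start from a tuple over $\{a,a'\}$, reset the appropriate coordinates to $c_0$, and advance them along the spine. So (a)–(d) hold in the substructure induced by $V\cup\{a,a'\}$.

By (a), the elements $v_j$ are distinct, $S$ restricted to $V$ is their successor relation, and $I$ encodes the input. By (b) with $u=v_{n-1}$, the machine does not accept within $n$ steps, and $\mathsf{Edge}$, $\mathsf{Lab}$, and $\mathsf{End}$ describe $D$ correctly on $V$.

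Point 2 now follows from (d) and the two successor rules in (c). Point 3 follows from (d) and the last conjunct of $\theta$. Since $v_0\in K_0$, Point 2 shows that all $K_j$ are nonempty and that $v_j\in K_j$ for $j<n$. The last rule of (c), applied to the sets $V\cup\{a\}$, gives the rest of Point 1. ∎

*Proof of Theorem 5.* In a countermodel, $S$ is functional. By Lemma 8(2), every spine of length less than $N$ can then be extended. So there is a spine of length $N$, and $M$ rejects $w$.

Conversely, suppose that $M$ rejects $w$. Define $\mathfrak A$ on $[N]$ as follows.

- Let $c_j=j$, let $<$ and $S$ be the usual order and successor, and put $\mathsf{Last}=\{N-1\}$ and $\mathsf{Flag}=\{0\}$.
- Let $E$ and the $P_l$ be the adjacency relation and the labels of $D$.
- Let $\mathsf{Name}(j,p,q)$ mean $j=\langle p,q\rangle$, and let $\mathsf{Need}(j,p,q)$ mean that $j$ is adjacent to $\langle p,q\rangle$.
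- Interpret $I$ as in (a). For each $u$, interpret the predicates in (b) by an expansion that satisfies $\pi$.
- Let $\mathsf{Tup}$, the $\mathsf{Step}_i$, and $\mathsf{Got}$ be total.

Then $\mathfrak A\models\phi\wedge\neg\psi$ and $G(\mathfrak A)\in\mathcal T_d$. To prove minimality, let $\mathfrak B$ be a model of $\phi$ with the same universe and constants, whose minimized predicates are contained in those of $\mathfrak A$. We show by induction on $i$ that $\mathfrak B$ has a spine of length $n_i$ with set of elements $[n_i]$. The constants settle the case $i=0$.

For the step, let $J=[n_{i+1}]\setminus[n_i]$. By (1) and Lemma 8, the sets $K_j$ with $j\in J$ are defined, nonempty, pairwise disjoint, and disjoint from $[n_i]$.

Take $j\in J$ and $a\in K_j$. Starting at $j$ and moving outwards through $X_i$, Lemma 8(3) lets us choose one element of each $K_{j'}$ with $j'\in J$, beginning with $a$. These elements form a labeled copy of $X_i$ in $D$. The copy is connected and avoids $[n_i]$, so it lies in some $X_{i'}$ with $i'\ge i$. Labels determine depth, whence $X_i\sqsubseteq X_{i'}$. Badness forces $i'=i$, and thus $a\in J$.

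We now have $|J|$ disjoint nonempty subsets $K_j$ of $J$, so all of them are singletons. By Lemma 8(2), they extend the spine to $[n_{i+1}]$. By Lemma 8(3), $\mathfrak B$ has at least as many $E$- and $P_l$-tuples on $J$ as $\mathfrak A$, and therefore the same ones.

In the end, the spine covers the universe, and its last element has no successor. Hence $S^{\mathfrak B}$ is functional, $\eta$ is false, and $\mathsf{Flag}(c_0)$ holds. So $\mathfrak B$ agrees with $\mathfrak A$ on all minimized predicates. ∎

Theorems 3–5 combine as follows.

**Corollary 1.** *For subgraph-closed $\mathcal G$, circumscribed consequence in GF over $\mathcal G$ is decidable iff $\mathcal G$ has bounded tree-depth. Over $\mathcal T_d$ it is $\mathbf F_{\Omega_{d-1}}$-complete for each $d\ge2$, and $\mathbf F_{\varepsilon_0}$-complete if $d$ is part of the input. The same holds for GNFO.*

## 6 FO² with Counting: C²

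Given a C² sentence and a list of unary predicates, consider the vectors of cardinalities that these predicates take in its countable models. This set is effectively definable in $(\mathbb N\cup\{\infty\},+)$ (Benedikt, Kostylev, and Tan 2020, Section 3). The theory of that structure is decidable, by interpretation in Presburger arithmetic. We lift the definability result from elements to small components.

A *block structure* has a tuple $\bar a$, its *hub*, that contains all named elements. The remaining elements are partitioned into tuples of length at most $s$, its *blocks*, and no fact connects two different blocks. The *kind* of a block $\bar b$ is the atomic type of $\bar a\bar b$. Up to isomorphism, the structure is determined by the atomic type of the hub and by its *census*, which records the number of blocks of each kind.

**Lemma 9.** *Given a C² sentence $\phi$, a signature $\sigma$ containing its constants, a bound $s$, and a hub type, the set of censuses of those block $\sigma$-structures that expand to models of $\phi$ is effectively definable in $(\mathbb N\cup\{\infty\},+)$.*

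*Proof.* Replace the constants by singleton predicates in $\sigma$. We translate $\phi$ into a C² sentence whose universe has one element for each block and exactly one for the hub. Unary predicates distinguish the hub and the kinds.

A binary predicate $R\notin\sigma$ becomes a family $R_{ij}(x,y)$, meaning that $R$ holds from position $i$ of $x$ to position $j$ of $y$. Unary predicates are treated likewise. For each subformula $\chi(x,y)$ and positions $i,j$, we obtain $\chi_{ij}(x,y)$ by induction. Equalities and $\sigma$-atoms become Boolean combinations of $x=y$ and the kinds of $x$ and $y$. The formula $\exists_{\ge k}y\,\chi$ becomes
$$\bigvee_{\sum_jk_j=k}\ \bigwedge_j\exists_{\ge k_j}y\,(\text{“$y$ has a position $j$”}\wedge\chi_{ij}),$$
and symmetrically for $x$. All other quantifiers are Boolean combinations of these.

The required censuses are the vectors of cardinalities of the kinds in models of the translation. ∎

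**Theorem 6.** *Let $\mathcal G$ be subgraph-closed. Circumscribed consequence in C² over $\mathcal G$ is decidable iff $\mathcal G$ has bounded vertex integrity.*

*Proof.* Suppose first that $\mathcal G$ omits a path and a star forest. For some $n$, no member then contains a path on $n$ vertices or $n$ disjoint stars with $n$ leaves each. Deleting a maximal family of such stars removes fewer than $n(n+1)$ vertices. The remaining graph has degree less than $n$, so its components have at most $s=n^n$ vertices. Thus $\mathcal G$ has bounded vertex integrity, and every relevant $\Sigma$-reduct is a block structure with one of finitely many hub types.

Fix a hub type. Whether a forbidden subgraph with $h$ vertices occurs depends only on the census truncated at $h$. Membership in $\mathcal G$ is therefore definable from the census.

An $X$-reduction is again a block structure. It is described by its new hub type and by the number of blocks that pass from each old kind to each compatible new kind. The old and new censuses are sums of these numbers. The requirement that each $P\in X$ loses a tuple depends only on the new hub type and on which numbers are nonzero. By Lemmas 1 and 9, the existence of a countermodel is thus expressed by a computable sentence about $(\mathbb N\cup\{\infty\},+)$.

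Otherwise, $\mathcal G$ contains all paths or all star forests, and its vertex integrity is unbounded. We reduce solvability over $\mathbb N$ of systems of equations $x_i=1$, $x_i=x_j$, $x_i+x_j=x_k$, and $x_ix_j=x_k$, where $i\ne j$.

We use (†). The fixed predicates are a unary $A_i$ for each variable, unary $R_e$ and $L_e$ for each product equation $e$, and a binary $E$. The sentence $\theta$ says the following, using varying bijections to equate cardinalities.

- The fixed unary predicates are pairwise disjoint.
- The numbers $|A_i|$ satisfy the linear equations.
- If $e$ is $x_ix_j=x_k$, then $|R_e|=|A_i|$ and $|L_e|=|A_k|$.
- $E$ is a function with domain $\bigcup_eL_e$ that maps each $L_e$ into $L_e\cup R_e$.

Call a set *$e$-closed* if it is a nonempty subset of $L_e\cup R_e$ that is closed under $E$ in both directions. Using private predicates, $\eta$ says that one of the following holds.

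- The universe injects into a proper subset of itself.
- Some $e$-closed set is disjoint from $R_e$.
- For some equation $e$ of the form $x_ix_j=x_k$, there is an $e$-closed set $Z$ with $|Z\cap R_e|=1$ such that one of $Z\cap L_e$ and $A_j$ injects into a proper subset of the other.

Both sentences are in C². A model of $\theta$ that refutes $\eta$ is finite. Since $E$ is a function that is undefined on $R_e$, each component of $L_e\cup R_e$ contains at most one element of $R_e$. As $\eta$ is refuted, it contains exactly one, together with exactly $|A_j|$ elements of $L_e$. Hence $|A_k|=|A_i|\cdot|A_j|$, and the system has a solution.

Conversely, a solution gives a finite model of $\theta$ with components of these sizes, and this model refutes $\eta$. We may make all components stars, or all of them paths. For at least one of these choices, the graph lies in $\mathcal G$. ∎

## 7 Conclusion

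For FO², GF, and C², the restriction of circumscription to unary predicates can be replaced by a structural assumption on the minimized and fixed relations. Among minor-closed classes, and over countable structures, the assumptions that give decidability are exactly bounded tree-width, tree-depth, and vertex integrity, respectively. In GF, each further level of tree-depth adds one $\omega$ to the tower that indexes the complexity.

We have not determined the complexity of the decidable cases for FO² and C². Classes closed only under induced subgraphs also remain open. They would admit dense relations, such as fixed equivalence relations.

## A Proofs for Section 4

### A.1 Proof of Lemma 3

All parts are by induction on height.

For Point 1, send each child $x$ of $t$ to its own copy of $\lceil x\rceil_m$. There are enough copies because $t$ is countable. This gives (F1). Condition (F2) holds because every child of $\lceil t\rceil_m$ is the rounding of a child of $t$.

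Point 2 follows from Point 1 and the identity $\lceil\lceil t\rceil_{m'}\rceil_m=\lceil t\rceil_m$. To prove the identity, group the children of $t$ by their $m'$-roundings. By induction, this refines the grouping by $m$-roundings. If a finer group has at least $m'$ members, the coarser group containing it has at least $m$. So making the finer group infinite does not affect the outcome.

For Point 3, the injection in (F1) uses fewer than $m$ copies of any child of $\lceil t\rceil_m$. The copies used can therefore be traced back to distinct children of $t$, to which the induction hypothesis applies. This also settles the case of $\sqsubseteq$. For (F2), each child $y$ of $t$ has $x\preceq\lceil y\rceil_m$ for some child $x$ of $s$, and $x\preceq y$ by induction. ∎

### A.2 Proof of Lemma 4

Treat stars as parts of labels. Then
$$\mathrm{sch}_n(y)\sqsubseteq\mathrm{sch}_{n'}(y')\quad\text{implies}\quad y\sqsubseteq y'.\tag{2}$$
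This follows by induction. Unstarred children stand for distinct children of the pattern. Starred children are sent to starred children, which stand for infinitely many further copies.

We handle (F2) by complementation, following the treatment of finite sets of vectors in Balasubramanian (2020). For $h=0$, let $e(u)=u$. For $h>0$, let $e'$ be the map for $h-1$, and put
$$C(u)=\{e'(x)\mid x\text{ a child of }u\}.$$
Let $n\ge2$ be the least bound on the sizes of these finitely many trees. Let $C^\bot(u)$ be the set of $n$-patterns of height at most $h-1$ over $L_{h-1}$ into which no member of $C(u)$ embeds.

The tree $e(u)$ has the root label of $u$ and three groups of children, distinguished by a tag in their root labels:

1. one copy of $e'(x)$ for each copy of a child $x$ of finite multiplicity;
2. one copy of $e'(x)$ for each isomorphism type $x$ of multiplicity $\omega$;
3. $\mathrm{sch}_n(y)$ for each $y\in C^\bot(u)$.

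The set $L_h$ consists of $L$ and the starred and tagged variants of $L_{h-1}$. Each level of the construction causes a primitive recursive increase in size, so the stated bounds hold.

Suppose that $e(u)\sqsubseteq e(u')$. The first two groups give (F1) by induction. For (F2), let $x'$ be a child of $u'$, and suppose that no member of $C(u)$ embeds into $e'(x')$. By Lemma 3(3), $y=\lceil e'(x')\rceil_n$ belongs to $C^\bot(u)$. The third group and (2) give $y'\in C^\bot(u')$ with
$$e'(x')\sqsubseteq y\sqsubseteq y'.$$
This contradicts $e'(x')\in C(u')$. Hence $e'(x)\sqsubseteq e'(x')$ for some child $x$ of $u$, and $x\preceq x'$ by induction. ∎

### A.3 Proof of Lemma 5

We may assume that $g$ is increasing and $g(x)>x$. Let $\oplus$ denote the natural sum of ordinals. The *rank* of a schema $r$ is
$$\rho(r)=\bigoplus_{q\text{ unstarred child}}\rho(q)\ \oplus\bigoplus_{q\text{ starred child}}\omega^{\rho(q)}.$$
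If $r$ has height at most $h$, then $\rho(r)<\Omega_h$. Let $r[m]$ be the tree obtained by recursively replacing each starred child by $m$ copies. If a finite tree $x$ matches $r$, then $x\sqsubseteq r[|x|]$.

Define $\mathrm{Split}(r,m)$ recursively as the set of schemas obtained from $r$ in one of two ways:

- replace an unstarred child $q$ by a member of $\mathrm{Split}(q,m)$;
- replace a starred child $q$ by fewer than $m$ unstarred copies of $q$ and one starred copy of each member of $\mathrm{Split}(q,m)$.

Neither operation increases the height, and by induction both decrease the rank. In the second, $\omega^{\rho(q)}$ is replaced by a natural sum of finitely many smaller ordinals.

*Claim.* If $x$ matches $r$ and $r[m]\not\sqsubseteq x$, then $x$ matches a member of $\mathrm{Split}(r,m)$.

Call a child of $x$ that is matched to $q$ *full* if $q[m]$ embeds into it. By induction, every other child matched to $q$ matches a member of $\mathrm{Split}(q,m)$. Since $r[m]\not\sqsubseteq x$, either the child matched to some unstarred $q$ is not full, or some starred $q$ has fewer than $m$ full children. These cases correspond to the two operations, which proves the claim.

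We construct finite sets $\Lambda_i$ of schemas such that every $x_j$ with $j\ge i$ matches a member of $\Lambda_i$. The set $\Lambda_0$ has one schema for each root label, in which every node of depth less than $h$ has one starred child with each label. To obtain $\Lambda_{i+1}$, take $r\in\Lambda_i$ matched by $x_i$ and replace it by $\mathrm{Split}(r,|x_i|)$. By badness, $r[|x_i|]$ embeds into no later tree, so the claim preserves the invariant.

The ordinals $\alpha_i=\bigoplus_{r\in\Lambda_i}\omega^{\rho(r)}$ satisfy
$$\Omega_{h+1}>\alpha_0>\dots>\alpha_\ell.$$

Define a norm by $\|0\|=0$ and $\|\omega^{\beta_1}+\dots+\omega^{\beta_k}\|=\sum_j(1+\|\beta_j\|)$ for $\beta_1\ge\dots\ge\beta_k$. Then $\|\alpha_i\|$ is at most the total size of $\Lambda_i$. The total size of $\Lambda_{i+1}$ is bounded primitive recursively in that of $\Lambda_i$ and in $|x_i|$, uniformly in $h$. Also, $\|\omega^c\alpha\|\le(c+1)\|\alpha\|$ for finite $c$.

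Every primitive recursive function is eventually dominated by some $F_c$ with $c$ finite. We can thus choose $c$ and a primitive recursive $p$, depending only on $g$, such that the numbers $y_0=p(n)$ and $y_{i+1}=F_c(y_i)$ satisfy
$$y_i\ge g^i(n)\qquad\text{and}\qquad y_i\ge\|\omega^c(\alpha_i+1)\|.$$

We use two standard properties of Hardy functions (see Buchholz, Cichon, and Weiermann 1994). First, $H^{\omega^c(\alpha+1)}=H^{\omega^c\alpha}\circ F_c$. Second, $H^\beta(y)\le H^\gamma(y)$ whenever $\beta\le\gamma$ and $\|\beta\|\le y$. Since $h\ge1$, we have $\omega^c(\alpha_0+1)<\Omega_{h+1}$. Therefore
$$\begin{aligned}
F_{\Omega_h}(y_0)=H^{\Omega_{h+1}}(y_0)&\ge H^{\omega^c(\alpha_0+1)}(y_0)=H^{\omega^c\alpha_0}(y_1)\\
&\ge H^{\omega^c(\alpha_1+1)}(y_1)\ge\dots\ge y_\ell\ge g^\ell(n).
\end{aligned}$$
∎
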